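\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\KL}{\mathbf{KL}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Sx}{\mathbb{S}}
\newcommand{\pr}{\mathrm{pr}}

\title{The Minimax Cost of Cluster Assignment for\\ Categorical Data Vectors of Arbitrary Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation, in size-weighted Kullback-Leibler loss, of the distributions of $L$ independent categorical vectors that form at most $K$ clusters. With $B$ categories and $n$ instances in all, Derman and Le Pennec (2017) state an oracle inequality whose remainder is of order $L\log K+KB\log n$. We determine the minimax risk, up to universal constants, for all $K\le L$, all $B\ge2$ and every list of known sizes. The assignment cost $L\log K$ has to be replaced by the value of an allocation problem, in which the dyadic size classes share a budget of $K-1$ clusters. For two clusters, two categories and sizes $2,4,\ldots,2^L$, the risk is of order $\log L$ instead of $L$. The lower bound is matched by an oracle inequality with leading constant $1+\epsilon$, which adapts to $K$ and needs no lower bound on the probabilities. The estimator that satisfies it averages over clusterings and is not computationally efficient.
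\end{abstract}

\section{Introduction}

\subsection{Motivation}

The documents of a corpus can be summarized by $L$ barplots on the same $B$ categories, built from very different numbers $n_1,\ldots,n_L$ of instances. When these barplots come from a few common distributions, grouping them improves the estimate of each one. \citet{DL} do so by penalized maximum likelihood in a mixture model, followed by a maximum a posteriori assignment. They measure the error by $\sum_l n_l\KL(s_l,\widehat s_l)$, which they divide by $n=\sum_l n_l$. For candidate distributions bounded below by $1/n$, they state an oracle inequality whose remainder, before this division, is of order
\begin{equation}\label{eq:DL}
L\log K+KB\log n .
\end{equation}
The second term pays for the $K$ distributions and the first one for the $K^L$ possible assignments. No lower bound is given. Although unequal sizes are the distinctive feature of the model, they enter \eqref{eq:DL} only through their sum. We ask how the best possible remainder depends on them.

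When all units carry the same amount of information, counting the assignments is known to give the right answer. \citet{GLZ} proved this for stochastic block models and \citet{GLMZ} for biclustering. The closest result is that of \citet{KLTZ}. For an $L\times B$ matrix with $K$ distinct rows, observed in homoscedastic Gaussian noise, they obtain the minimax rate $\min\{L\log(eK)+KB,\,LB\}$. Heterogeneous units appear in the degree-corrected block model of \citet{GMZZ}, where the loss is the misclassification proportion. For categorical data, \citet{BT} prove an oracle inequality for the mixture density of vectors of a common length, and \citet{KPS} study how many samples are needed to recover two separated clusters. We are not aware of an earlier result that gives the minimax risk of the present problem for an arbitrary list of sizes.

A separate difficulty is that the Kullback-Leibler divergence is unbounded near the boundary of the simplex. Progressive mixtures \citep{YB,Cat} handle this, but they lose a logarithmic factor in parametric problems. For an identically distributed sample and a convex model, \citet{CLMQZ} remove the factor. They first localize in Hellinger distance, then cover the localized model by dominating densities, and finally aggregate. Our upper bound follows these three steps. The set of clusterings is not convex, so their covering theorems do not apply, and most of our work goes into the cover.

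\subsection{Results}

We define an explicit quantity $\Phi_K$, depending on $K$, $B$ and the sizes, and prove that the minimax risk lies between two universal multiples of it. Theorem~\ref{thm:lower} is the lower bound. Theorem~\ref{thm:upper} gives one estimator that satisfies, for every true distribution and every $K\le L$, an oracle inequality with leading constant $1+\epsilon$ and remainder $C\Phi_K/\epsilon$.

The answer is simplest when every size is at least $B$. Sort the vectors into the dyadic classes $2^j\le n_l<2^{j+1}$, and let $L_{(1)}\ge L_{(2)}\ge\cdots$ be the class counts. The minimax risk is then of order
\begin{equation}\label{eq:explicit}
KB+(K-1)\log\frac{eL}{K}+\sum_{i=1}^{K-1}L_{(i)}\min\Big\{B,\ \log\frac{eK}{i}\Big\}.
\end{equation}
Only the $K-1$ most populated classes appear in the last sum. If the vectors are spread evenly over $J$ classes and $B\ge\log K$, this sum is of order $L\log(1+(K-1)/J)$.

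The reason is that two clusters at Hellinger distance $r$ are troublesome only for vectors of size about $r^{-2}$. Longer vectors tell them apart, and shorter ones lose little by confusing them. A set of $K$ clusters has a limited supply of distances, which the size classes must share. That $K$ points determine only $O(K)$ dyadic scales of distances is familiar in computational geometry \citep{HP}. We need a version that counts how many clusters compete at each scale and that holds for the Kullback-Leibler loss. We obtain it from a minimum spanning tree in Lemma~\ref{lem:tree}.

This settles how far \eqref{eq:DL} can be improved. When $\min_l n_l\ge B\ge\log K$, the possible gain is at most a factor of order $\log n$, and for some sizes the term $L\log K$ alone is too large by that factor. The loss is also present in the procedure itself. With the theoretical penalty of \citet{DL} and $B=2$, the worst-case risk over two clusters is at least $L/400$, whatever the sizes (Proposition~\ref{prop:pen}).

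\section{Minimax Risk of Clustering}

\subsection{Framework and notations}

Let $\Sx$ be the set of probability distributions on $B\ge2$ categories, and $u\in\Sx$ the uniform one. We observe independent variables $X_l^i$, for $1\le l\le L$ and $1\le i\le n_l$, where $X_l^i$ has distribution $s_l$. The sizes $n_l\ge1$ are deterministic and $s=(s_1,\ldots,s_L)\in\Sx^L$ is unknown. For $G\subset\{1,\ldots,L\}$, put $N(G)=\sum_{l\in G}n_l$.

Operations on vectors of $\mathbb R^B$ act coordinatewise, and $\|\cdot\|$ is the Euclidean norm. For $p,q\in\Sx$, let $\KL(p,q)=\sum_bp(b)\log(p(b)/q(b))$ and $h(p,q)=\|\sqrt p-\sqrt q\|$. For $s,t\in\Sx^L$, let
\[
\Loss(s,t)=\sum_{l=1}^Ln_l\KL(s_l,t_l),\qquad d^2(s,t)=\sum_{l=1}^Ln_lh^2(s_l,t_l).
\]
Then $d$ is a distance and $d^2\le\Loss$. For $1\le K\le L$, we denote by $\Cl_K$ the set of $f\in\Sx^L$ whose coordinates take at most $K$ distinct values. The minimax risk is
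\[
R_K=\inf_{\widehat s}\ \sup_{s\in\Cl_K}E\,\Loss(s,\widehat s),
\]
where $\widehat s$ ranges over all estimators with values in $\Sx^L$, randomized or not. The letters $c$ and $C$ stand for positive universal constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

\subsection{Complexity of a size profile}

Let $\psi(x)=x\log(1+B/x)$. For a single vector of size $m$, the minimax risk is known to be of order $\psi(m)$; see \citet{Pan}. For $j\ge0$, define the size class $I_j=\{l:2^j\le n_l<2^{j+1}\}$ and its count $L_j=|I_j|$. Let $J$ be the number of non-empty classes, and $L_{(1)}\ge L_{(2)}\ge\cdots$ the ordered counts. We set
\begin{align*}
P_K&=\max\Big\{\sum_{k=1}^K\psi(N(G_k)):\ G_1,\ldots,G_K\text{ non-empty sets partitioning }\{1,\ldots,L\}\Big\},\\
W_K&=\max\Big\{\sum_{j\ge0}L_j\min\{\psi(2^j),\log K_j\}:\ K_j\in\{1,2,\ldots\},\ \sum_{j\ge0}(K_j-1)\le K-1\Big\},\\
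\Phi_K&=P_K+(K-1)\log\frac{eL}{K}+W_K .
\end{align*}
The term $P_K$ is the cost of estimating the distributions when the partition is known. The middle term is the cost of finding one representative of each cluster. The term $W_K$ is the assignment cost: class $j$ is given $K_j$ clusters that it cannot tell apart, and one cluster may be common to all classes. Since $\psi\le B$, we always have $\Phi_K\le KB+3L\log K$.

\subsection{Single model lower bound}

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that, for all $B\ge2$, all sizes and all $1\le K\le L$,
\[
R_K\ge c\,\Phi_K .
\]
If $\min_ln_l\ge B$, the bound still holds when $\Loss$ is replaced by $d^2$ and the supremum is restricted to those $s\in\Cl_K$ whose probabilities all lie in $[1/(2B),3/(2B)]$.
\end{theorem}

The approximation term of an oracle inequality vanishes on $\Cl_K$. Hence no oracle inequality relative to $\Cl_K$ can have a remainder below $c\Phi_K$, whatever its leading constant. When $\min_l n_l\ge B$ and $L\ge2$, the second assertion gives the same conclusion for candidates bounded below by $1/n$, as in \citet{DL}.

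\subsection{Model aggregation theorem}

\begin{theorem}\label{thm:upper}
There is a universal $C$ with the following property. For all $B\ge2$ and all sizes, there is an estimator $\widehat s$ such that, for every $s\in\Sx^L$, every $1\le K\le L$ and every $\epsilon\in(0,1]$,
\[
E\,\Loss(s,\widehat s)\le(1+\epsilon)\inf_{f\in\Cl_K}\Loss(s,f)+\frac C\epsilon\,\Phi_K .
\]
In particular, $R_K\asymp\Phi_K$.
\end{theorem}

The estimator depends on neither $K$ nor $\epsilon$. It uses a random half of the instances to build a preliminary clustering for each $K$. A prior is placed around these clusterings and updated with the other half, and the successive predictive distributions are averaged. Because of this averaging, the coordinates of $\widehat s$ may all be distinct. For the loss $d^2$, the preliminary estimator, which takes its values in $\Cl_K$, already has risk at most $C\Phi_K$ on $\Cl_K$ (Lemma~\ref{lem:prelim}).

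\section{Application to Some Size Profiles}

\subsection{Explicit rates}

\begin{proposition}\label{prop:explicit}
If $\min_ln_l\ge B$, then $P_K\asymp KB$ and
\[
W_K\asymp\sum_{i=1}^{K-1}L_{(i)}\min\{B,\log(eK/i)\}.
\]
Consequently $R_K$ has the order \eqref{eq:explicit}.
\end{proposition}

Thus the assignment cost is a sorted $\ell_1$ norm, in the sense of \citet{Bog}, of the histogram of the logarithms of the sizes. The following cases are read from this proposition or directly from the definition of $\Phi_K$.

\paragraph{Equal sizes.} If all the sizes equal $m$, with no condition on $m$, then
\[
R_K\asymp n\log(1+KB/n)+L\min\{\psi(m),\log K\}.
\]
For $m\ge B$, this is the categorical counterpart of the rate of \citet{KLTZ}.

\paragraph{Two clusters.} For arbitrary sizes,
\begin{equation}\label{eq:two}
R_2\asymp n\log(1+B/n)+\log L+\max_jL_j .
\end{equation}
For $B=2$ and $n_l=2^l$, we get $R_2\asymp\log L\asymp\log\log n$, whereas \eqref{eq:DL} is of order $L$.

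\paragraph{Evenly spread sizes.} If the $J$ non-empty classes have equal counts and $\min_ln_l\ge B\ge\log K$, then
\[
R_K\asymp KB+(K-1)\log\frac{eL}K+L\log\Big(1+\frac{K-1}J\Big).
\]
The last term grows linearly in $K$ as long as $K\le J$. It is of order $L\log K$ once $K\ge J^2$.

\subsection{Comparison with penalized likelihood}

Assume $\min_ln_l\ge B\ge\log K$. Giving the whole budget to the most populated class shows that $W_K\ge L\log K/(2J)$, and $J\le1+\log_2n$. Therefore
\[
R_K\ge c\,\frac{L\log K+KB\log n}{\log n}.
\]
This factor is attained by the assignment term. Take $K=B=2$ and $J\ge2$ vectors of each size $2,4,\ldots,2^J$. Then $L\log K\asymp(\log n)^2$, while $R_2\asymp\log n$ by \eqref{eq:two}.

We now turn to the procedure of \citet{DL}. Let $\gamma(K)$ be the smallest negative log-likelihood among $K$-component mixtures whose probabilities are at least $1/n$. The procedure minimizes $\gamma(K)+\mathbf{pen}(K)$, where
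\[
\mathbf{pen}(K)=\lambda(\mu_nKB+L\log K+K\log2)
\]
and $\mu_n>0$ is of order $\log n$. Each $s_l$ is then estimated by the fitted component of largest posterior probability. Their proof takes $\lambda>1+\kappa_0$ with $\kappa_0>1$.

\begin{proposition}\label{prop:pen}
Let $B=2$, $L\ge2$ and $\lambda\ge2$, and let $\widetilde s$ be the above estimator, with exact minimization. For all sizes,
\[
\sup_{s\in\Cl_2}E\,\Loss(s,\widetilde s)\ge L/400 .
\]
\end{proposition}

By \eqref{eq:two}, this procedure misses the minimax rate whenever $\max_jL_j=o(L)$. The proposition concerns the theoretical penalty, and says nothing about the data-driven one that \citet{DL} use in their experiments.

\section{Discussion}

The cost of assigning vectors to clusters depends on how many vectors have comparable sizes. The number of assignments describes it correctly when the sizes are concentrated and the alphabet and the vectors are large enough, and overstates it when the sizes range over many more scales than there are clusters. The term $\log n$ in \eqref{eq:DL} and the lower bound on the probabilities are never needed, provided that one may average over clusterings.

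Our upper bound is information-theoretic: it relies on pairwise tests over a net and on a mixture with exponentially many terms. We do not know whether a polynomial-time method attains $\Phi_K$. The Kullback-Leibler bound holds in expectation, and we do not claim it for estimators with values in $\Cl_K$. We also leave open whether the same remainder is possible with leading constant exactly one.

\appendix
\section{Supplementary material}

\subsection{Preliminary}

We use the standard inequalities $h^2(p,q)\le\KL(p,q)\le\sum_b(p(b)-q(b))^2/q(b)$. The function $\psi$ is increasing and concave, and
\[
\psi(1)>1,\qquad\psi(2x)\le2\psi(x),\qquad\min(x,B)\log2\le\psi(x)\le B .
\]
In particular $\Phi_K\ge P_K\ge K$. Taking $K_j=2$ on the $K-1$ most populated classes gives
\begin{equation}\label{eq:top}
W_K\ge(\log2)\sum_{i=1}^{K-1}L_{(i)} .
\end{equation}
The first lemma shows that fractional allocations do not change the order of $W_K$.

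\begin{lemma}\label{lem:relax}
Let $\theta\ge1$, and let $a_j\ge0$ be real numbers with $\sum_ja_j\le\theta(K-1)$. Then
\[
\sum_jL_j\min\{\psi(2^j),\log(1+a_j)\}\le4\theta W_K .
\]
\end{lemma}

\begin{proof}
As $\log(1+a)\le\theta\log(1+a/\theta)$, we may assume $\theta=1$. The integers $K_j=1+\lfloor a_j\rfloor$ are admissible in $W_K$, and $1+a_j\le K_j^2$ when $a_j\ge1$. These indices contribute at most $2W_K$. The others contribute at most $\sum_{j:a_j<1}L_ja_j\le\sum_{i<K}L_{(i)}$, which is at most $2W_K$ by \eqref{eq:top}.
\end{proof}

To replace a candidate $p$ by another one $q$ without knowing the true distribution, we let $\Delta(p,q)$ be the smallest $\delta\in[0,\infty]$ such that
\[
\KL(\mu,q)^{1/2}\le\KL(\mu,p)^{1/2}+\delta\qquad\text{for all }\mu\in\Sx .
\]
By definition $\Delta$ satisfies the triangle inequality, and $\mu=p$ shows that $\Delta\ge h$. For $f,t\in\Sx^L$, we write $\mathbf\Delta^2(f,t)=\sum_ln_l\Delta^2(f_l,t_l)$, so that $\mathbf\Delta\ge d$.

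\begin{lemma}[\textbf{Upper brackets}]\label{lem:env}
Let $p\in\Sx$, let $v\in(0,\infty)^B$ satisfy $v\ge\sqrt p$, and put $q=v^2/\|v\|^2$. Then
\[
\Delta(p,q)\le2\|v-\sqrt p\|\qquad\text{and}\qquad\Delta^2(p,q)\le\log\|v\|^2 .
\]
\end{lemma}

\begin{proof}
If $\KL(\mu,p)<\infty$, then
\[
\KL(\mu,q)-\KL(\mu,p)=\log\|v\|^2+2\sum_{b:\mu(b)>0}\mu(b)\log\frac{\sqrt{p(b)}}{v(b)} .
\]
The sum is non-positive, which gives the second bound. Let $w=v-\sqrt p\ge0$. We have $\log\|v\|^2\le2\langle\sqrt p,w\rangle+\|w\|^2$. In each coordinate, $\mu\log(\sqrt p/v)\le-\mu w/v\le w(v-2\sqrt\mu)$, with the convention $0\log0=0$. The difference above is thus at most
\[
4\langle w,\sqrt p-\sqrt\mu\rangle+3\|w\|^2\le4\|w\|\KL(\mu,p)^{1/2}+4\|w\|^2 ,
\]
which is the first bound.
\end{proof}

\subsection{Single Model Lower Bound}

We use the methods of Assouad and Fano \citep[Chapter 2]{Tsy}. Call a distribution \emph{flat} if its probabilities lie in $[1/(2B),3/(2B)]$. For flat $p$ and $q$, in each coordinate,
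\begin{equation}\label{eq:flat}
(\sqrt p-\sqrt q)^2\ge\frac B6(p-q)^2 .
\end{equation}

\begin{lemma}[\textbf{One vector}]\label{lem:one}
Let $m\ge1$ and $M\ge2$ be integers, and $x=\min\{\psi(m),\log M\}$. There is a set $F\subset\Sx$ with $|F\cup\{u\}|\le M$ such that, if $p$ is uniform on $F$, every randomized estimator $\widehat p$ based on at most $m$ draws from $p$ satisfies $E\,\KL(p,\widehat p)\ge cx/m$. If $m\ge B$, the elements of $F$ are flat and the bound holds for $h^2$.
\end{lemma}

\begin{proof}
We may assume that exactly $m$ draws are available.

\emph{Case $x\le6m$.} This covers $m\ge B$. Let $r=\min\{\lfloor\log_2M\rfloor,\lfloor B/2\rfloor,m\}$, so that $r\ge1$ and $r\ge x/18$. Take $r$ disjoint blocks of $w=2\lfloor B/(2r)\rfloor$ categories, and note that $B/(2r)\le w\le B/r$. Let $\chi_i$ equal $1$ on half of block $i$, $-1$ on the other half and $0$ elsewhere. With $\alpha^2=r/(4m)\le1/4$, let $F$ consist of the flat distributions
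\[
p_\sigma=\frac1B\Big(1+\alpha\sum_{i=1}^r\sigma_i\chi_i\Big),\qquad\sigma\in\{0,1\}^r .
\]
It contains $u$ and has at most $M$ elements.

Let $\sigma$ and $\sigma'$ differ only in that $\sigma_i=1$ and $\sigma'_i=0$. Then $m\KL(p_\sigma,p_{\sigma'})\le mw\alpha^2/B\le1/4$. By Pinsker's inequality, the laws of the two samples are at total variation distance at most $1/2$. By \eqref{eq:flat}, $h^2(p_\sigma,p_{\sigma'})\ge w\alpha^2/(6B)\ge1/(48m)$. The contributions of block $i$ to $h^2(p_\sigma,\widehat p)$ and to $h^2(p_{\sigma'},\widehat p)$ therefore add up to at least $1/(96m)$, and the average of their expectations under the respective laws is at least $1/(384m)$. Averaging over the other coordinates of $\sigma$ and summing over $i$ gives $E\,h^2(p,\widehat p)\ge r/(384m)$.

\emph{Case $x>6m$.} Let $q=\lfloor e^{x/(3m)}\rfloor\ge7$, so that $\log q\ge x/(6m)$. Since $x\le\psi(m)$, we have $B/m\ge q^3-1\ge2q$, and we can take $2m$ disjoint blocks of $q$ categories. Let $F$ consist of the uniform distributions on the sets made of one category from each block. Then $|F|=q^{2m}<e^x\le M$.

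The Bayes estimator for $\KL$ is the posterior mean. It equals $p$ on the blocks visited by the sample, and equals $1/(2mq)$ on each category of the other blocks. At least $m$ blocks are not visited, so its loss is at least $\frac12\log q\ge x/(12m)$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}

We bound $R_K$ below by the Bayes risks of three priors on $\Cl_K$. Each prior makes certain groups of vectors independent. For the estimation within one group, the data of the other groups are then an independent randomization, so the lower bounds for the groups add up.

\emph{Step 1: the distributions.} Take a partition that attains $P_K$. Give the vectors of $G_k$ a common distribution, drawn as in Lemma~\ref{lem:one} with $m=N(G_k)$ and $M\ge e^B$, independently over $k$. Each $l\in G_k$ contributes at least $cn_l\psi(N(G_k))/N(G_k)$. Hence $R_K\ge cP_K$.

\emph{Step 2: the assignments.} Take $(K_j)$ attaining $W_K$. If $K_j=1$, put $F_j=\{u\}$. Otherwise let $F_j$ be given by Lemma~\ref{lem:one} with $m=2^{j+1}$ and $M=K_j$. Draw all the $s_l$ independently, uniformly on $F_j$ for $l\in I_j$. The union of the $F_j$ has at most $1+\sum_j(K_j-1)\le K$ elements, so $s\in\Cl_K$. Each $l\in I_j$ has $m/2\le n_l\le m$ and contributes at least $c\min\{\psi(2^j),\log K_j\}$. Hence $R_K\ge cW_K$.

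\emph{Step 3: the representatives.} Let $K\ge2$. By \eqref{eq:top}, $2W_K\ge L\min\{1,(K-1)/J\}$. If $J<K$, this gives $(K-1)\log(eL/K)\le L\le2W_K$ and we are done. If $J\ge K$, then $\log(eL/J)\le L/J$ gives
\[
(K-1)\log\frac{eL}K\le2W_K+(K-1)\log\frac JK .
\]
For $J<16K$, the last term is at most $3P_K$. It remains to bound it by $CR_K$ when $H=\lfloor J/K\rfloor\ge16$.

Pick one vector in each non-empty class and discard the $H$ shortest. At least $(K-1)H$ vectors remain, all of size at least $2^H$. Form $K-1$ disjoint groups of $H$ of them. Let $\chi\in\{-1,0,1\}^B$ have sum zero and $2\lfloor B/2\rfloor$ non-zero entries. In each group, independently, choose one index $l$ uniformly and set
\[
s_l=\frac{1+\alpha_l\chi}B,\qquad\alpha_l^2=\frac{\log H}{4n_l}\le\frac14 .
\]
All the other vectors have distribution $u$. Thus $s\in\Cl_K$ and its coordinates are flat.

Within a group, each of the $H$ possible laws of the data has divergence at most $n_l\alpha_l^2=\frac14\log H$ from the law under which all vectors are uniform. By Fano's inequality, any guess of the chosen index is wrong with probability at least $1-(\frac14\log H+\log2)/\log H\ge1/2$. By \eqref{eq:flat}, $n_lh^2(s_l,u)\ge n_l\alpha_l^2/12$, so the $H$ hypotheses are at squared $d$-distance at least $(\log H)/24$ from each other. Guessing the hypothesis nearest to the estimate shows that the group contributes at least $(\log H)/192$. Hence $R_K\ge c(K-1)\log(J/K)$.

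Finally, if all $n_l\ge B$, Lemma~\ref{lem:one} is only needed with $m\ge B$, and Step 3 already concerns $d^2$ and flat distributions. This proves the second assertion. \qed

\subsection{Local priors}

Given a reference clustering $y$, we construct a prior that gives substantial mass to a substitute of every clustering near $y$. Lemma~\ref{lem:grid} handles one distribution and Lemma~\ref{lem:tree} handles the assignments.

\begin{lemma}[\textbf{Rounding}]\label{lem:grid}
For each integer $m\ge1$, there is a map $p\mapsto[p]_m$ from $\Sx$ to a finite set of positive distributions such that:
\begin{enumerate}
\item[(i)] $m\Delta^2(p,[p]_m)\le6\psi(m)$ for all $p$;
\item[(ii)] for all $y\in\Sx$ and $\epsilon\in(0,1]$, there is a probability $\nu$ on this set such that, for all $p$,
\[
-\log\nu([p]_m)\le\epsilon mh^2(p,y)+6\psi(m)/\epsilon .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z=\lfloor\sqrt{mp}\rfloor$, $v=(z+1)/\sqrt m$ and $[p]_m=v^2/\|v\|^2$. Then $v\ge\sqrt p$ and $\|v-\sqrt p\|^2\le B/m$. We define $\nu$ as the image of a probability on the possible vectors $z$.

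Suppose $m\ge B$. The first bound of Lemma~\ref{lem:env} gives $m\Delta^2\le4B\le6\psi(m)$. Give $z$ a weight proportional to $\exp(-\frac\epsilon2\|z-\sqrt{my}\|^2)$. The normalizing sum is at most $(1+\sqrt{2\pi/\epsilon})^B\le e^{3B/\epsilon}$, and $\|z-\sqrt{my}\|^2\le2mh^2(p,y)+2B$. This gives (ii), again because $4B\le6\psi(m)$.

Suppose $m<B$. Then $\|v\|^2\le2(1+B/m)\le(1+B/m)^2$, and the second bound of Lemma~\ref{lem:env} gives $m\Delta^2\le2\psi(m)$. Since $\sum_bz(b)\le\|z\|^2\le m$, there are at most $\binom{B+m}m\le e^{m+\psi(m)}\le e^{3\psi(m)}$ possible vectors $z$. Uniform weights give (ii).
\end{proof}

\begin{lemma}[\textbf{Sharing clusters between scales}]\label{lem:tree}
Let $F$ be a non-empty set of at most $K$ positive distributions. There are numbers $a_j\ge0$ with
\[
\sum_{j\ge0}a_j\le13(K-1),
\]
and maps $g\mapsto g^{(j)}$ from $F$ to the positive distributions, such that for every $j\ge0$:
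\begin{enumerate}
\item[(i)] $2^j\Delta^2(g,g^{(j)})\le4\log(1+a_j)$ for all $g\in F$;
\item[(ii)] for all $y\in\Sx$ and $\epsilon\in(0,1]$, there is a probability $\nu$ on $\{g^{(j)}:g\in F\}$ such that, for all $g\in F$,
\[
-\log\nu(g^{(j)})\le\epsilon2^jh^2(g,y)+6\log(1+a_j)/\epsilon .
\]
\end{enumerate}
\end{lemma}

Neither bound contains an additive constant. This is essential, since a constant per vector would add a term of order $L$ to the risk.

\begin{proof}
Take a minimum spanning tree of $(F,h)$. It has at most $K-1$ edges $\omega$, with lengths $r_\omega>0$. Put
\[
\rho_{\omega,j}=2^{j/2}r_\omega,\qquad a_j=\sum_\omega\min\{\rho_{\omega,j},1/\rho_{\omega,j}\}^{1/2}.
\]
For a fixed edge, the sum over $j$ is at most $2/(1-2^{-1/4})<13$. This bounds $\sum_ja_j$.

Fix $j$, and write $a=a_j$ and $\rho_\omega=\rho_{\omega,j}$. Cut the edges with $\rho_\omega>(1+a)^{-2}$ and keep the others. For each connected component $A$ of the remaining forest, let $v_A=\max_{g\in A}\sqrt g$, and set $g^{(j)}=v_A^2/\|v_A\|^2$ for $g\in A$.

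\emph{Proof of (i).} For $g\in A$, in each coordinate, $0\le v_A-\sqrt g\le\sum|\sqrt{g'}-\sqrt{g''}|$, where the sum is over the kept edges $\{g',g''\}$. A kept edge satisfies $\rho_\omega\le1$ and $\rho_\omega\le\rho_\omega^{1/2}/(1+a)$. Hence
\[
2^{j/2}\|v_A-\sqrt g\|\le\sum_{\omega\text{ kept}}\rho_\omega\le\frac a{1+a}.
\]
We conclude by Lemma~\ref{lem:env} and $(a/(1+a))^2\le a/(1+a)\le\log(1+a)$.

\emph{Proof of (ii).} Let $h(A,y)=\min_{g\in A}h(g,y)$. Give the component $A$ the probability $Z^{-1}\exp(-\epsilon2^jh^2(A,y))$, where $Z$ is the normalizing sum, and let $\nu$ be the image of this probability. It suffices to show that $\log Z\le6\log(1+a)/\epsilon$.

Root the tree at a point $g_0\in F$ nearest to $y$. Each component $A$ other than that of $g_0$ is joined to its parent component by a cut edge $\omega(A)$, and these edges are distinct. Removing $\omega(A)$ from the tree separates any $g\in A$ from $g_0$. Replacing it by $\{g,g_0\}$ gives another spanning tree, so by minimality
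\[
r_{\omega(A)}\le h(g,g_0)\le2h(g,y).
\]
It follows that $Z\le1+\sum_{\omega\text{ cut}}\exp(-\epsilon\rho_\omega^2/4)$. If a cut edge has $\rho_\omega\le1$, its term is at most $1\le(1+a)\rho_\omega^{1/2}$. If $\rho_\omega>1$, its term is at most $4/(\epsilon\rho_\omega^2)\le(4/\epsilon)\rho_\omega^{-1/2}$. Therefore
\[
Z\le1+a(1+a)+4a/\epsilon\le(1+a)^2(1+4a/\epsilon)\le(1+a)^{6/\epsilon}.\qedhere
\]
\end{proof}

\begin{proposition}[\textbf{Local prior}]\label{prop:prior}
There is a universal $C_0\ge1$ with the following property. For all $K\le L$, $y\in\Cl_K$ and $\epsilon\in(0,1]$, there is a finitely supported probability $\Pi_{K,y,\epsilon}$ on $L$-tuples of positive distributions such that, for every $f\in\Cl_K$, some $t$ satisfies
\[
\mathbf\Delta^2(f,t)\le C_0\Phi_K\qquad\text{and}\qquad-\log\Pi_{K,y,\epsilon}(t)\le\epsilon d^2(f,y)+C_0\Phi_K/\epsilon .
\]
\end{proposition}

\begin{proof}
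For $K=1$, this is Lemma~\ref{lem:grid} with $m=n$. For $K\ge2$, let $\Pi$ be the law of the tuple $t$ generated as follows.
\begin{enumerate}
\item Draw uniformly $K$ indices $l_1<\cdots<l_K$ and $K$ positive integers $\beta_1,\ldots,\beta_K$ with sum at most $2L$. Put $m_k=\beta_kn_{l_k}$.
\item Independently for each $k$, draw $g_k$ from the probability of Lemma~\ref{lem:grid} associated with $(m_k,y_{l_k},\epsilon)$.
\item Apply Lemma~\ref{lem:tree} to $F=\{g_1,\ldots,g_K\}$, and draw the $t_l$ independently. For $l\in I_j$, use the probability of Lemma~\ref{lem:tree} associated with $(j,y_l,\epsilon)$ if $\log(1+a_j)\le\psi(2^j)$. Otherwise use that of Lemma~\ref{lem:grid} associated with $(2^j,y_l,\epsilon)$.
\end{enumerate}
Fix $f\in\Cl_K$ and put $D=d^2(f,y)$. We exhibit one outcome of each stage and bound its \emph{cost}, by which we mean minus the logarithm of its conditional probability.

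\emph{Stage 1.} Partition the vectors into exactly $K$ non-empty groups $G_k$ on which $f$ takes a constant value $p_k$. Let $N_k=N(G_k)$ and $D_k=\sum_{l\in G_k}n_lh^2(p_k,y_l)$, so that $\sum_kD_k=D$. If $l\in G_k$ is drawn with probability $n_l/N_k$, then $N_k/n_l$ has mean $|G_k|$ and $N_kh^2(p_k,y_l)$ has mean $D_k$. A non-negative variable exceeds twice its mean with probability less than $1/2$. So there is $l_k\in G_k$ with
\[
N_k/n_{l_k}\le2|G_k|\qquad\text{and}\qquad N_kh^2(p_k,y_{l_k})\le2D_k .
\]
Number the groups so that $l_1<\cdots<l_K$, and take $\beta_k=\lceil N_k/n_{l_k}\rceil\le2|G_k|$. This outcome is admissible, and $N_k\le m_k\le2N_k$. Its cost is
\[
\log\binom LK+\log\binom{2L}K\le8(K-1)\log\frac{eL}K .
\]

\emph{Stage 2.} Take $g_k=[p_k]_{m_k}$. Since $\sum_k\psi(m_k)\le2P_K$, the cost is at most $4\epsilon D+12P_K/\epsilon$. Define $\bar f_l=g_k$ for $l\in G_k$. By Lemma~\ref{lem:grid}(i),
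\[
\mathbf\Delta^2(f,\bar f)\le12P_K,\qquad\text{hence}\qquad d^2(\bar f,y)\le2D+24P_K .
\]

\emph{Stage 3.} For $l\in I_j$, take $t_l=\bar f_l^{(j)}$ or $t_l=[\bar f_l]_{2^j}$, according to the case. Put $x_j=\min\{\psi(2^j),\log(1+a_j)\}$. In both cases, $n_l\Delta^2(\bar f_l,t_l)\le12x_j$, and the cost of $t_l$ is at most $\epsilon n_lh^2(\bar f_l,y_l)+6x_j/\epsilon$. By Lemma~\ref{lem:relax}, $\sum_jL_jx_j\le52W_K$. Thus $\mathbf\Delta^2(\bar f,t)\le CW_K$, and this stage costs at most $\epsilon(2D+24P_K)+CW_K/\epsilon$.

The triangle inequality for $\Delta$ gives $\mathbf\Delta^2(f,t)\le C\Phi_K$. Adding the three costs gives $-\log\Pi(t)\le6\epsilon D+C\Phi_K/\epsilon$. It remains to run the construction with $\epsilon/6$ in place of $\epsilon$.
\end{proof}

\subsection{Model aggregation theorem}

Attach to each instance $X_l^i$ a time $U_{l,i}$, uniform on $[0,1]$. The times are independent of each other and of the data. An instance is \emph{early} if $U_{l,i}\le1/2$, and \emph{late} otherwise. Splitting at random treats all vectors proportionally, including those of size one.

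\subsubsection{A preliminary clustering}

We use the construction by pairwise tests of \citet{LC} and \citet{Bir}, with a bounded statistic in the spirit of \citet{Bar}. Proposition~\ref{prop:prior} supplies the entropy bound.

\begin{lemma}\label{lem:prelim}
For each $K\le L$, there is an estimator $\widehat y_K$ with values in $\Cl_K$, depending only on the positions and values of the early instances, such that for all $s\in\Sx^L$ and $f\in\Cl_K$,
\[
E\,d^2(f,\widehat y_K)\le C\big(d^2(s,f)+\Phi_K\big).
\]
\end{lemma}

\begin{proof}
\emph{Tests.} For $p,q\in\Sx$, let $\phi=\phi_{p,q}=(q-p)/(q+p)$, with $0/0=0$, and $V=\sum_b(q(b)-p(b))\phi(b)$. Then $|\phi|\le1$, $V\ge h^2(p,q)$, $E_p\phi=-V/2$ and $E_p\phi^2\le V$. Let $\mu\in\Sx$ and $x=h(\mu,p)$. We have $\|\sqrt\mu\,\phi\|\le\sqrt V+x$, and
\[
E_\mu\phi-E_p\phi=\langle\sqrt\mu-\sqrt p,(\sqrt\mu+\sqrt p)\phi\rangle\le x(2\sqrt V+x)\le V/4+5x^2 .
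\]
Using $e^z\le1+z+z^2$ for $|z|\le1$, we get
\[
E_\mu e^{\phi/16}-1\le\frac{-V/4+5x^2}{16}+\frac{2V+2x^2}{256}\le x^2-\frac{h^2(p,q)}{128}.
\]
For $t,t'\in\Sx^L$, let $T(t,t')$ be the sum of $\phi_{t_l,t'_l}(X_l^i)$ over the early instances. Each instance is early with probability $1/2$, independently of the rest. Hence
\begin{equation}\label{eq:test}
\pr\big(T(t,t')\ge0\big)\le Ee^{T(t,t')/16}\le\exp\big(d^2(s,t)-d^2(t,t')/256\big).
\end{equation}

\emph{Net.} Let $\eta=2(C_0\Phi_K)^{1/2}$, and let $\mathcal N$ be a maximal subset of $\Cl_K$ whose points are at distance more than $\eta$ from each other. It is finite. Fix $t_0\in\mathcal N$ with $d(f,t_0)\le\eta$, and apply Proposition~\ref{prop:prior} with $y=t_0$ and $\epsilon=1/512$. To each $t'\in\mathcal N$ it associates a tuple within distance $\eta/2$ of $t'$. These tuples are distinct, so their probabilities add up to at most one. This gives
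\begin{equation}\label{eq:net}
\sum_{t'\in\mathcal N}e^{-d^2(t_0,t')/512}\le e^{512C_0\Phi_K}.
\end{equation}

\emph{Estimator.} For $t\in\mathcal N$, let $\Gamma(t)=\max\{d^2(t,t'):t'\in\mathcal N,\ T(t,t')\ge0\}$, and let $\widehat y_K$ minimize $\Gamma$. Since $T$ is antisymmetric, $d^2(t_0,\widehat y_K)\le\max\{\Gamma(t_0),\Gamma(\widehat y_K)\}=\Gamma(t_0)$. By \eqref{eq:test}, \eqref{eq:net} and a union bound, for all $z>0$,
\[
\pr\big(\Gamma(t_0)>z\big)\le\exp\big(d^2(s,t_0)+512C_0\Phi_K-z/512\big).
\]
Integration yields $E\,\Gamma(t_0)\le512(d^2(s,t_0)+512C_0\Phi_K+1)$. We conclude by the triangle inequality and $\Phi_K\ge1$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:upper}}

Let $\widehat\Pi$ be the probability proportional to
\[
\sum_{K=1}^L\sum_{r\ge1}2^{-K-r}\,\Pi_{K,\widehat y_K,2^{-r}} .
\]
This sum has mass at most one, so normalizing can only increase it. It depends only on the early instances.

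We now form a progressive mixture. For a late instance $(l,i)$, let $q_{l,i}\in\Sx$ be the posterior mean of $t_l$ under the prior $\widehat\Pi$, given the late instances with times smaller than $U_{l,i}$. Here the likelihood of $t$ is the product of the $t_{l'}(X_{l'}^{i'})$ over these instances. Define
\[
\widehat s_l=\frac2{n_l}\sum_{i=1}^{n_l}E\big[\mathbf 1_{\{U_{l,i}>1/2\}}\,q_{l,i}\ \big|\ X\big],
\]
where $X$ denotes all the data and the expectation is over the times. This is an average of positive distributions. By convexity of $\KL$,
\[
E\,\Loss(s,\widehat s)\le2E\sum_{(l,i)\text{ late}}\KL(s_l,q_{l,i})=2E\sum_{(l,i)\text{ late}}\log\frac{s_l(X_l^i)}{q_{l,i}(X_l^i)} .
\]
The equality holds because, given the times, $q_{l,i}$ does not depend on $X_l^i$. The predictive probabilities telescope, so that for every $t$,
\[
\prod_{\text{late}}q_{l,i}(X_l^i)=\sum_{t'}\widehat\Pi(t')\prod_{\text{late}}t'_l(X_l^i)\ge\widehat\Pi(t)\prod_{\text{late}}t_l(X_l^i).
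\]

Fix $K$, $f\in\Cl_K$ with $\Loss(s,f)<\infty$, and $\delta=2^{-r}$ with $r\ge1$. Let $t$ be the tuple that Proposition~\ref{prop:prior} associates with $f$ for the parameters $(K,\widehat y_K,\delta)$. It depends only on the early instances. Let $M_l$ be the number of late instances of vector $l$. Conditioning on the times and on the early instances, we obtain
\[
E\,\Loss(s,\widehat s)\le2E\Big[\sum_lM_l\KL(s_l,t_l)-\log\widehat\Pi(t)\Big].
\]
By definition of $\Delta$,
\[
\KL(s_l,t_l)\le(1+\delta)\KL(s_l,f_l)+\frac2\delta\Delta^2(f_l,t_l).
\]
We use $2EM_l=n_l$ for the first term, which is deterministic, and $M_l\le n_l$ for the second. Together with Proposition~\ref{prop:prior}, this gives
\[
E\,\Loss(s,\widehat s)\le(1+\delta)\Loss(s,f)+\frac{6C_0\Phi_K}\delta+2\delta\,E\,d^2(f,\widehat y_K)+2K\log2+2\log\frac1\delta .
\]
By Lemma~\ref{lem:prelim}, $d^2\le\Loss$ and $\Phi_K\ge K$, the right side is at most $(1+C'\delta)\Loss(s,f)+C'\Phi_K/\delta$ for a universal $C'\ge2$. Choosing $r$ so that $\epsilon/(2C')<\delta\le\epsilon/C'$ proves the oracle inequality. Taking $s\in\Cl_K$ and $\epsilon=1$ gives $R_K\le C\Phi_K$, and Theorem~\ref{thm:lower} gives the converse. \qed

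\subsection{Proofs of Propositions \ref{prop:explicit} and \ref{prop:pen}}

\subsubsection{Proof of Proposition \ref{prop:explicit}}

We have $B/2\le\psi(x)\le B$ for $x\ge B/2$. This applies to every $N(G_k)$, and to $2^j$ for every non-empty class. Hence $P_K\asymp KB$. The claim on $W_K$ is trivial for $K=1$, so let $K\ge2$.

Sort an admissible allocation as $K_{(1)}\ge K_{(2)}\ge\cdots$. Then $i(K_{(i)}-1)\le K-1$, so $K_{(i)}=1$ for $i\ge K$ and $K_{(i)}\le eK/i$ for $i<K$. The rearrangement inequality gives the upper bound.

For the lower bound, give the $i$-th most populated class the number $a=(eK/i)^{1/2}$ if $i<K$, and $a=0$ otherwise. These numbers add up to at most $2(eK(K-1))^{1/2}\le5(K-1)$, and $\log(1+a)\ge\frac12\log(eK/i)$ for $i<K$. Lemma~\ref{lem:relax} with $\theta=5$ concludes the proof. \qed

\subsubsection{Proof of Proposition \ref{prop:pen}}

Let $G$ consist of the $\lfloor L/2\rfloor$ shortest vectors and put $N=N(G)$, so that $L/3\le N\le n-N$. Let $\alpha^2=L/(5N)\le3/5$ and $p=((1+\alpha)/2,(1-\alpha)/2)$. Take $s_l=p$ for $l\in G$ and $s_l=u$ otherwise.

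Let $\widehat p_l$ be the empirical distribution of vector $l$. The likelihood of this vector under any mixture is at most its likelihood under $\widehat p_l$. Moreover $u$ is a candidate for $K=1$. So for every $K$,
\[
\gamma(1)-\gamma(K)\le\sum_ln_l\KL(\widehat p_l,u)\le Y,\qquad\text{where } Y=\sum_ln_l(2\widehat p_l(1)-1)^2 .
\]
We have $EY\le L+N\alpha^2=6L/5$, while $\mathbf{pen}(K)-\mathbf{pen}(1)\ge2L\log2$ for $K\ge2$. By Markov's inequality, one cluster is selected with probability at least $1-3/(5\log2)>1/10$. On that event, all the $\widetilde s_l$ equal one distribution $q$, and
\[
\Loss(s,\widetilde s)\ge N\big(h^2(p,q)+h^2(u,q)\big)\ge\frac N2h^2(p,u)\ge\frac{N\alpha^2}8=\frac L{40}.
\]
Here we used that $h(p,u)$ is at least the total variation distance $\alpha/2$. \qed

\end{document}
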